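\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\DeclareMathOperator{\dist}{dist}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\x}{\bm{x}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for the Penalty-Free Neural Network Method under a Sharp Condition on the Boundary Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence theorem of Sheng and Yang for the penalty-free neural network method (PFNN), in a corrected form. The proof rests on one convexity inequality and dominated convergence. It treats all exponents $1<p<\infty$ together and invokes neither of the two lemmas quoted in the original argument. A correction cannot be avoided: we show that the theorem as printed fails for a $p$-Laplace problem on a cube with sine networks. The missing condition is that the boundary network converge in the trace norm. This condition is also necessary, so the proof covers every case in which the original conclusion is true.
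\end{abstract}

\begin{keyword}
Neural network \sep Penalty-free method \sep Boundary-value problem \sep Convexity \sep Trace norm
\end{keyword}

\end{frontmatter}

\section{Introduction}

Neural networks are now common trial functions for partial differential equations. Unlike finite elements, they offer no direct way to prescribe boundary values. One remedy is to add a boundary penalty to the energy \cite{EYu}. Another is to build the boundary values into the trial function \cite{Lagaris,Berg}. The PFNN method of Sheng and Yang \cite{SY} takes the second route. One network is fitted to the Dirichlet data by least squares. A second network, multiplied by a function that vanishes on the Dirichlet boundary, is then added so as to minimize the energy.

Theorem 1 of \cite{SY} asserts that the result converges to the true solution in $W^{1,p}$ as the two networks grow. Its proof quotes a finite element estimate of Chow \cite{Chow} and the approximation theorem of Hornik \cite{Hornik}. Later analyses of neural Ritz methods for nonlinear problems use $\Gamma$-convergence \cite{DMZ} or two-sided bounds for the second variation of the energy \cite{KZ}.

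In this work we show that these tools are not needed. After the tangent at the true solution is subtracted from the energy, the PFNN solution is still a minimizer, even though its boundary values are inexact. What remains of the energy is nonnegative and controls the error in the gradient.

We do not prove the theorem of \cite{SY} word for word, because it is false: an exact least-squares fit can diverge in the trace norm, and the second network cannot repair this. We prove that its conclusion holds if and only if the boundary network converges in that norm. Our assumptions on the nonlinearities and on the activation are weaker than the original ones.

Section 2 recalls the method, and Section 3 contains the whole convergence proof. Section 4 compares it with earlier arguments. Section 5, which the proof does not use, gives the counterexamples, and Section 6 concludes.

\section{The PFNN method}

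The problem under study is
\begin{equation}\label{bvp}
\left\{
\begin{array}{rl}
-\nabla\cdot\big(\rho(|\nabla u|)\nabla u\big)+h(u)=0, & \mbox{in }\Omega\subset\mathbb{R}^d,\\[1mm]
u=\varphi, & \mbox{on }\Gamma_D,\\[1mm]
\rho(|\nabla u|)\nabla u\cdot\bm{n}=\psi, & \mbox{on }\Gamma_N=\partial\Omega\setminus\Gamma_D.
\end{array}
\right.
\end{equation}
Its energy is
\begin{equation}\label{energy}
I[w]:=\int_\Omega\big(F(\nabla w)+H(w)\big)\,d\x-\int_{\Gamma_N}\psi w\,dS,
\end{equation}
where $F(\xi):=\int_0^{|\xi|}\rho(s)s\,ds$ and $H(t):=\int_0^t h(s)\,ds$.

We use the standard setting for mixed problems, which is left implicit in \cite{SY}. The domain $\Omega$ is bounded, connected and Lipschitz. The set $\Gamma_D$ is nonempty, closed and Ahlfors $(d-1)$-regular, for instance a finite union of Lipschitz patches. For $1<p<\infty$, let $\W:=W^{1,p}(\Omega)$, with norm $\|\cdot\|_{1,p}$ and distance $\dist$. Let $\V$ be the closure in $\W$ of the Lipschitz functions that vanish near $\Gamma_D$. This is the usual space of functions with zero trace on $\Gamma_D$ \cite{BMMM}, and it satisfies the Poincar\'e inequality
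\begin{equation}\label{poincare}
\|v\|_{1,p}\le C\|\nabla v\|_{L^p(\Omega)},\qquad v\in\V.
\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line. The datum $\varphi\in L^2(\Gamma_D)$ is the trace of an element of $\W$, and the boundary integral in (\ref{energy}) is a bounded linear functional on $\W$. The true solution $u$ minimizes $I$ among the functions with trace $\varphi$, which form the set $u+\V$.

Given an activation $\sigma$, the networks with at most $n$ hidden units are
\begin{equation}
\F^n:=\Big\{\sum_{j=1}^n a_j\sigma(\bm{\omega}_j\cdot\x+b_j)\ \Big|\ a_j,b_j\in\mathbb{R},\ \bm{\omega}_j\in\mathbb{R}^d\Big\}.
\end{equation}
The length factor $\ell$ is any Lipschitz function on $\overline\Omega$ that is zero on $\Gamma_D$ and positive elsewhere, such as the one constructed in \cite{SY}. The two stages of the method are
\begin{align}
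g^{n_1}&\in\mathop{\arg\min}_{g\in\F^{n_1}}\int_{\Gamma_D}(\varphi-g)^2\,dS,\label{fit}\\
u^{n_1,n_2}&\in\mathop{\arg\min}_{w\in\Hh^{n_1,n_2}}I[w],
\qquad \Hh^{n_1,n_2}:=g^{n_1}+\ell\F^{n_2}.\label{ritz}
\end{align}
Theorem 1 of \cite{SY} states that $\|u-u^{n_1,n_2}\|_{1,p}\to0$ as $n_1,n_2\to\infty$. The proof there chooses $n_2$ after $n_1$, which corresponds to
\begin{equation}\label{claim}
\lim_{n_1\to\infty}\ \limsup_{n_2\to\infty}\ \|u-u^{n_1,n_2}\|_{1,p}=0.
\end{equation}
We treat this limit as well as all other ways of letting the indices grow.

\section{Theoretical analysis}

We make the following assumptions.
\begin{description}
\item[(i)] The function $s\mapsto\rho(s)s$ is continuous and strictly increasing on $[0,\infty)$, vanishes at $0$, and satisfies $cs^{p-1}-C\le\rho(s)s\le C(1+s^{p-1})$.
\item[(ii)] The function $h$ is continuous and nondecreasing, and $|h(s)|\le C(1+|s|^{p-1})$.
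\item[(iii)] The activation $\sigma$ is Lipschitz on $\mathbb{R}$ and is not affine.
\end{description}
All three follow from the hypotheses of \cite{SY}. The growth bounds are obtained by putting $s_2=0$ in the difference inequalities assumed there, and the activation there is bounded and nonconstant with a bounded derivative.

By (i), $F$ is $C^1$ and strictly convex. Hence its Bregman distance \cite{Bregman},
\begin{equation}
B(\xi,\eta):=F(\eta)-F(\xi)-DF(\xi)\cdot(\eta-\xi),
\end{equation}
is continuous and nonnegative, and vanishes only when $\eta=\xi$. By the growth bounds and dominated convergence, $I$ is continuous on $\W$, and its directional derivative at $u$ is the bounded linear functional
\[
L(v):=\int_\Omega\big(DF(\nabla u)\cdot\nabla v+h(u)v\big)\,d\x-\int_{\Gamma_N}\psi v\,dS .
\]
Since $u$ minimizes $I$ on $u+\V$, we have $L=0$ on $\V$.

Two lemmas are needed. Both use known ideas, whose sources are given in Section 4.

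\medskip
\noindent\textbf{Lemma 1} The closure of $\bigcup_n\F^n$ in $\W$ is $\W$, and the closure of $\bigcup_n\ell\F^n$ is $\V$.

\medskip
\noindent\emph{\textbf{Proof}} The first closure is a linear space $\mathcal{N}$. By (iii), some mollification $\tau=\sigma*\chi$, with $\chi\in C_c^\infty(\mathbb{R})$, is Lipschitz and not affine, and so is not a polynomial. The function $\tau(\bm{\omega}\cdot\x+b)=\int\chi(t)\sigma(\bm{\omega}\cdot\x+b-t)\,dt$ lies in $\mathcal{N}$, because the integrand is a continuous $\mathcal{N}$-valued function of $t$. Difference quotients in $\bm{\omega}$ converge in $C^1(\overline\Omega)$, so for every multi-index $m$ and every $b$,
\[
\partial_{\bm{\omega}}^m\,\tau(\bm{\omega}\cdot\x+b)\big|_{\bm{\omega}=0}=\tau^{(|m|)}(b)\,\x^m\in\mathcal{N}.
\]
No derivative of $\tau$ vanishes identically. Thus $\mathcal{N}$ contains the polynomials, which are dense in $\W$.

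If $v$ is Lipschitz and vanishes near $\Gamma_D$, then $v/\ell\in\W$ is a limit of networks $f_k$, and $\ell f_k\to v$. Conversely, for each network $f$, the product $\ell f$ is the limit of $(\ell-t)_+f$ as $t\downarrow0$, so it lies in $\V$. $\hfill\square$

\medskip
\noindent\textbf{Lemma 2} If $w_k\in\W$ and $\int_\Omega B(\nabla u,\nabla w_k)\,d\x\to0$, then $\nabla w_k\to\nabla u$ in $L^p(\Omega)$.

\medskip
\noindent\emph{\textbf{Proof}} By (i), $F(\eta)\ge c|\eta|^p-C$, $F(\xi)\le C(1+|\xi|^p)$ and $|DF(\xi)|\le C(1+|\xi|^{p-1})$. Young's inequality, applied to $DF(\xi)\cdot\eta$, therefore gives
\begin{equation}\label{dom}
|\eta|^p\le C\big(B(\xi,\eta)+1+|\xi|^p\big).
\end{equation}
It is enough to prove convergence along some subsequence of any given subsequence. We may thus assume that $G:=\sum_kB(\nabla u,\nabla w_k)$ is integrable. By (\ref{dom}), every $|\nabla w_k|^p$ is bounded by the integrable function $C(G+1+|\nabla u|^p)$. At a point where this function is finite, the sequence $\nabla w_k$ is bounded, and each of its cluster points $\eta$ satisfies $B(\nabla u,\eta)=0$. Hence $\nabla w_k\to\nabla u$ almost everywhere, and dominated convergence applies. $\hfill\square$

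\medskip
We measure the boundary error in the trace norm, that is, by the norm of its smallest extension:
\begin{equation}\label{trace}
\|\varphi-g\|_{\rm tr}:=\inf\big\{\|v\|_{1,p}\ \big|\ v=\varphi-g\mbox{ on }\Gamma_D\big\}=\dist(u,g+\V).
\end{equation}

\medskip
\noindent\textbf{Theorem 1} Assume (i)--(iii). Let $g^{n_1}\in\F^{n_1}$ be chosen by (\ref{fit}) or in any other way, and let $u^{n_1,n_2}$ satisfy (\ref{ritz}).
\begin{description}
\item[(a)] Along any sequence of pairs $(n_1,n_2)$, we have $\|u-u^{n_1,n_2}\|_{1,p}\to0$ if and only if $\dist(u,\Hh^{n_1,n_2})\to0$.
\item[(b)] The convergence (\ref{claim}) holds if and only if
\begin{equation}\label{cond}
\|\varphi-g^{n_1}\|_{\rm tr}\to0\quad\mbox{as}\quad n_1\to\infty.
\end{equation}
\end{description}

\noindent\emph{\textbf{Proof}} Since $u^{n_1,n_2}\in\Hh^{n_1,n_2}\subset g^{n_1}+\V$, both conditions are necessary.

For (a), let $w_k$ be the PFNN solution for the $k$th pair, and choose $z_k$ in the same hypothesis space with $z_k\to u$. Then $I[w_k]\le I[z_k]$. Also $w_k-z_k\in\V$, so $L(w_k)=L(z_k)$. Using first the convexity of $H$ and then these two facts, we obtain
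\begin{equation}\label{key}
\int_\Omega B(\nabla u,\nabla w_k)\,d\x
\le I[w_k]-I[u]-L(w_k-u)
\le I[z_k]-I[u]-L(z_k-u)\to0.
\end{equation}
By Lemma 2, $\nabla(w_k-z_k)\to0$ in $L^p(\Omega)$. By (\ref{poincare}), $w_k-z_k\to0$ in $\W$, and hence $w_k\to u$.

For (b), Lemma 1 provides $n_2^*(n_1)$ such that
\[
\dist(u,\Hh^{n_1,n_2})\le\|\varphi-g^{n_1}\|_{\rm tr}+1/n_1,\qquad n_2\ge n_2^*(n_1).
\]
Under (\ref{cond}), part (a) then applies to every sequence with $n_1\to\infty$ and $n_2\ge n_2^*(n_1)$. This gives (\ref{claim}). $\hfill\square$

\medskip
We add three remarks. First, the least-squares fit satisfies (\ref{cond}) whenever $\varphi$ is the trace of a network, for example a constant. If the fit is made in $\|\cdot\|_{\rm tr}$ instead, then Lemma 1 gives (\ref{cond}) for every $\varphi$, and (\ref{claim}) holds with no further hypothesis.

Second, the minimum in (\ref{ritz}) need not be attained. An optimization error that tends to zero only adds a vanishing term to the right side of (\ref{key}).

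Third, if $g^{n_1}$ converges in $\W$ to an extension $g$ of $\varphi$, then the two indices may grow independently. This follows from (a), Lemma 1 and the bound $\dist(u,\Hh^{n_1,n_2})\le\|g^{n_1}-g\|_{1,p}+\dist(u-g,\ell\F^{n_2})$.

\section{Comparison with other proofs}

The argument of \cite{SY} starts from Chow's estimate \cite{Chow}, which depends on quantitative monotonicity and continuity bounds and takes different forms for $p\le2$ and $p>2$. It combines this estimate with a Friedrichs inequality and Hornik's theorem \cite{Hornik}, and ends by contradiction. Along the way it asserts that $(u-g^{n_1})/\ell\in\W$. Since $\ell\W\subset\V$, that assertion forces $\|\varphi-g^{n_1}\|_{\rm tr}=0$. The original argument thus applies at most to exact boundary fits, a special case of (\ref{cond}).

The closest later work is that of Kaltenbach and Zeinhofer \cite[Theorem 8 and Corollary 12]{KZ}. They prove a C\'ea-type lemma for the $p$-Dirichlet energy over arbitrary sets of functions with exact boundary values. The idea of comparing energies, in place of Galerkin orthogonality, is found there and, for quadratic energies, in \cite{MZ1}. Their proof justifies a second-order Taylor expansion and bounds its remainder from both sides by vector inequalities. Dondl, M\"uller and Zeinhofer \cite{DMZ} treat the penalized method through $\Gamma$-convergence and equi-coercivity, and obtain weak convergence in the energy space.

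In the present proof, (\ref{key}) and Lemma 2 do the work of these arguments. There are no second derivatives, no quantitative monotonicity bounds, no weak compactness and no cases in $p$. Inexact boundary values need no separate estimate, because $L$ is constant on each hypothesis space. In exchange we obtain no rate, whereas \cite{KZ} does; the theorem of \cite{SY} claims none.

The ingredients of the two lemmas are not new. Mollifying the activation and differentiating in the weights is the method of Leshno, Lin, Pinkus and Schocken \cite{LLPS}. Dividing by the length factor away from the boundary appears in Hinterm\"uller and Ning \cite[Lemma 2.5]{HN}. Lemma 2 is an elementary instance of the principle that strict convexity forces strong convergence; see Visintin \cite{Visintin}.

It is also known that a small $L^2$ boundary loss does not control the $H^1$ error \cite{MZ2,ZCLX}, and Choi, Ko and Kwon \cite{CKK} use a $W^{1-1/p,p}$ boundary loss in residual minimization for the $p$-Laplacian. These results do not by themselves refute (\ref{claim}), which concerns exact minimizers of (\ref{fit}). In the next section we identify such minimizers with greedy Fourier sums. We then adapt the known divergence of these sums in $L^p$ for $p\ne2$ \cite{Temlyakov,CF}.

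\section{Counterexamples}

Both examples use
\[
\Omega=(0,2\pi)^3,\qquad\Gamma_D=[0,2\pi]^2\times\{0\},\qquad\ell=x_3/(2\pi),\qquad\sigma=\sin,
\]
with $\rho(s)=s^{p-2}$, $h(s)=|s|^{p-2}s$ and $\psi=0$. These choices meet the hypotheses of \cite{SY}, whose experiments also use a sinusoidal activation. Our lower bounds hold for every member of the hypothesis space, so it does not matter whether (\ref{ritz}) is solved exactly or approximately.

\subsection{Oscillatory boundary data on a cube}

The first example shows that (\ref{cond}) does not follow from (\ref{fit}). We write $\|\cdot\|_r$ for the norm of $L^r(0,2\pi)$ and use three classical facts.
\begin{description}
\item[Schmidt's theorem \cite{Schmidt}.] Let $K=\sum_is_i\phi_i(x_1)\chi_i(x_2)\in L^2$, where $(\phi_i)$ and $(\chi_i)$ are orthonormal and $s_1\ge s_2\ge\dots\ge0$. If $s_m>s_{m+1}$, then the $m$th partial sum is the unique best $L^2$ approximation to $K$ by a sum of $m$ products $\phi(x_1)\chi(x_2)$.
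\item[Rudin--Shapiro signs \cite{Rudin}.] There are $\epsilon_k=\pm1$ with $|\sum_{k=1}^N\epsilon_ke^{ikt}|\le5\sqrt N$ for all $N$ and $t$.
\item[Bernstein's inequality.] A trigonometric polynomial $T$ of degree at most $M$ satisfies $\|T'\|_r\le M\|T\|_r$ for $r\ge1$.
\end{description}

\noindent\textbf{Proposition 1} For every $p\in(1,\infty)$ with $p\ne2$, there is an admissible $\varphi$ such that (\ref{fit}) has a solution for each $n_1$, this solution is unique on $\Gamma_D$, and
\[
\limsup_{n_1\to\infty}\|\varphi-g^{n_1}\|_{\rm tr}=\infty.
\]
In particular, (\ref{claim}) fails.

\medskip
\noindent\emph{\textbf{Proof}} We begin with the data. Let $q=p/(p-1)$ and set
\[
(\alpha_k,\beta_k,\mu,\nu):=
\begin{cases}
(\epsilon_k,\ 1,\ 1/2,\ 1/p), & p>2,\\
(1,\ \epsilon_k,\ 1/q,\ 1/2), & p<2.
\end{cases}
\]
Then $\alpha_k\beta_k=\epsilon_k$, $\mu+\nu<1$ and $\nu\le1/2$. We can therefore fix $\gamma>1/2$ with
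\begin{equation}\label{gamma}
1/q+\mu<\gamma<1/q+1-\nu.
\end{equation}
For $N=1,2,4,\dots$ and $k\in\Lambda_N:=\{N,\dots,2N-1\}$, define
\[
c_k:=N^{-\gamma}\alpha_k(1+8^{-k}\epsilon_k),\qquad
T_N(t):=\sum_{k\in\Lambda_N}c_k\sin kt,\qquad
Q_N(t):=\sum_{k\in\Lambda_N}\beta_k\cos kt.
\]
The sum $\sum_{k\in\Lambda_N}e^{ikt}$ has modulus at most $\min(N,\pi/|t|)$ for $|t|\le\pi$, so its $L^r$ norm is at most $CN^{1-1/r}$ for $r>1$. Together with the Rudin--Shapiro bound, this gives
\begin{equation}\label{blocks}
\|T_N\|_p\le CN^{\mu-\gamma},\qquad\|Q_N\|_q\le CN^{\nu}.
\end{equation}
For $T$ of degree at most $2N$, let $E_NT(\x):=T(x_1+x_2)(1-Nx_3)_+$. Bernstein's inequality yields
\begin{equation}\label{ext}
\|E_NT\|_{1,r}\le CN^{1-1/r}\|T\|_r.
\end{equation}
By (\ref{gamma})--(\ref{ext}), the series $\sum_NE_NT_N$ converges in $\W$. We take $\varphi$ to be its trace,
\begin{equation}\label{phi}
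\varphi=\sum_{k\ge1}c_k\sin k(x_1+x_2)
=\sum_{k\ge1}c_k\big(\sin kx_1\cos kx_2+\cos kx_1\sin kx_2\big),
\end{equation}
which lies in $L^2(\Gamma_D)$ because $\gamma>1/2$.

Next we solve (\ref{fit}). Within $\Lambda_N$ the numbers $|c_k|$ are distinct, and those with $\epsilon_k=1$ exceed those with $\epsilon_k=-1$. All of them exceed those in $\Lambda_{2N}$, since $2^\gamma>9/7$. After normalization and reordering, (\ref{phi}) is a Schmidt expansion in which each value $\pi|c_k|$ occurs exactly twice. By the addition formula, every element of $\F^{n_1}$ restricts on $\Gamma_D$ to a sum of $2n_1$ products. By Schmidt's theorem, the unique best such sum consists of the $n_1$ terms $c_k\sin k(x_1+x_2)$ with the largest $|c_k|$. This sum is itself a network. Hence (\ref{fit}) has a solution, and every solution has this trace.

Finally, take $n_1=N-1+\#\{k\in\Lambda_N\mid\epsilon_k=1\}$. Then $\varphi-g^{n_1}=R(x_1+x_2)$, where the sine series $R$ retains from $\Lambda_N$ exactly the terms with $\epsilon_k=-1$. There are $N/2+O(\sqrt N)$ such terms, by the Rudin--Shapiro bound at $t=0$. So for large $N$,
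\begin{equation}\label{lower}
\int_0^{2\pi}RQ_N'\,dt=\pi N^{-\gamma}\sum_{k\in\Lambda_N,\ \epsilon_k=-1}k(1-8^{-k})\ge cN^{2-\gamma}.
\end{equation}
Let $v\in\W$ have trace $R(x_1+x_2)$ on $\Gamma_D$. The function $\zeta:=\sin(x_1/2)\,E_NQ_N$ vanishes on the faces $x_1=0$, $x_1=2\pi$ and $x_3=2\pi$, and
\begin{equation}\label{upper}
4\int_0^{2\pi}RQ_N'\,dt
=\int_{\Gamma_D}v\,\partial_1\zeta\,dS
=\int_\Omega(\partial_1v\,\partial_3\zeta-\partial_3v\,\partial_1\zeta)\,d\x
\le CN^{1/p+\nu}\|v\|_{1,p}.
\end{equation}
The first equality follows by integrating in $x_2$ first, since $\sin(x_1/2)$ and $\cos(x_1/2)$ have integrals $4$ and $0$. The second is integration by parts for smooth $v$, and extends to $\W$ by density. The inequality follows from H\"older's inequality, (\ref{blocks}) and (\ref{ext}). Combining (\ref{lower}) and (\ref{upper}) gives
\[
\|\varphi-g^{n_1}\|_{\rm tr}\ge cN^{1/q+1-\nu-\gamma},
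\]
which tends to infinity by (\ref{gamma}). $\hfill\square$

\subsection{Zero boundary data on a cube}

The second example shows that, even under (\ref{cond}), the indices cannot in general grow independently.

\medskip
\noindent\textbf{Proposition 2} Let $1<p<\infty$ and $\varphi=0$, so that $u=0$. There are solutions $g^n$ of (\ref{fit}) with $\dist(u,\Hh^{n,n})=n$ for every $n$.

\medskip
\noindent\emph{\textbf{Proof}} We claim that $d_n:=\dist(\sin x_3,\ell\F^n)$ is positive. Otherwise $(\sin x_3)/x_3$ is a limit in $L^p_{\rm loc}(\Omega)$ of networks $f_j\in\F^n$. Each $f_j$ satisfies $P_j(\partial_3)f_j=0$ for some nonzero polynomial $P_j$ of degree at most $2n$. Normalizing the coefficient vectors and passing to a subsequence, we obtain a nonzero polynomial $P$ such that $P(d/dt)$ annihilates $(\sin t)/t$ on $(0,2\pi)$. By analyticity it does so on $\mathbb{R}$. The Fourier transform of $(\sin t)/t$ is a nonzero constant on $(-1,1)$, so $P(i\xi)=0$ there, a contradiction.

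Now $g^n:=(n/d_n)\sin x_3$ vanishes on $\Gamma_D$ and hence solves (\ref{fit}). Since $\F^n$ is closed under scalar multiplication, $\dist(0,g^n+\ell\F^n)=n$. $\hfill\square$

\section{Conclusion}

We have derived the convergence of PFNN from a density lemma, one convexity inequality and dominated convergence. In the sense of (\ref{claim}), the method converges exactly when its boundary network converges in the trace norm. A fit in that norm always ensures this, while an exact least-squares fit can fail for every $p\ne2$. Theorem 1 includes $p=2$, but we have not decided whether exact least-squares fits satisfy (\ref{cond}) automatically in that case.

\end{document}
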